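# A Nonoverlapping Decomposition Method for Obstacle-Type Variational Inequalities. Convergence Rates Independent of the Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variational inequalities with scalar pointwise constraints, acting inside the subdomains as well as on the interface. We show that the response of the subdomains to a one-parameter shift of their boundary data suffices to transfer all the constraints to the interface. Let the matrix of the problem be a nonsingular M-matrix with nonnegative row and column sums, symmetric or not. Then an iteration built on the linear Schur complement halves the squared interface error at each step, for every partition and all such constraints. The factor 1/2 is sharp.

For piecewise linear elements in two and three dimensions, with a diffusion coefficient constant on each shape-regular subdomain, we obtain a method made of local problems and one coarse problem. Its global rate is $1-c\,(1+\log(H/h))^{-2}$, as in the linear theory. Each step uses a one-parameter family of local problems, and in the discrete symmetric case logarithmically many of them suffice. The symmetric two-level result is also proved in $H^1_0$, for obstacle problems with $L^2$ data.

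**Key-words:** obstacle problems, substructuring, nonlinear Schur complement, M-matrices, geometric convergence.

**Résumé**

Pour des contraintes scalaires ponctuelles, une famille à un paramètre de problèmes locaux permet de reporter toutes les contraintes sur l'interface. On en déduit des méthodes sans recouvrement dont le taux de convergence ne dépend pas des obstacles, pour les M-matrices à diagonale dominante et pour les problèmes de diffusion discrétisés par éléments finis affines.

**Mots-clés :** problèmes d'obstacle, sous-structuration, complément de Schur non linéaire.

## 1 Introduction

González, Rofman and Reyero [12], motivated by the junction problems of J.-L. Lions [14], solve a symmetric variational inequality in two stages. The energy $J$ is first minimized with an interface variable $g$ held fixed. This decouples the subdomains and defines a reduced functional $J_I$, which is then minimized over its admissible set $K_I$ by the iteration

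$$g^{\nu+1}=\Pr\big(g^\nu-\rho B(g^\nu),K_I\big),\qquad B=\nabla J_I. \tag{1}$$

Their convergence proof needs $B$ to be Lipschitz. They obtain this by assuming that admissible states can be moved affinely with $g$.

The assumption can fail as soon as an obstacle reaches the interface. Minimize $\int(\frac12v'^2-fv)$ over $v\ge0$ in $H^1_0(-1,1)$, where $f=-1$ on $(-1,0)$, $f=2b$ on $(0,1)$ and $0<b<1$. With $g=v(0)\in(0,\frac12)$ one finds $B(g)=\sqrt{2g}+g-b$. At the solution $B'>1/b$, so the solution is a repelling point of (1) whenever $b<\rho/2$. No step size works for all loads.

We ask whether such problems can be decomposed without overlap, at a rate that does not depend on the constraints. The answer is positive if the single flux $B(g)$ is replaced by the fluxes $B(g+t\mathbf 1)$, $t\in\mathbb R$. Let $S$ be the Schur complement of the *linear* problem. We prove the following.

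- For a nonsingular M-matrix with nonnegative row and column sums, an interface iteration with matrix $S$ halves the squared error at each step. No symmetry is needed. With nonnegative row sums alone, it converges at the same rate in the maximum norm (Theorem 1).

- If the matrix is also symmetric, then for each $g$ there is a sum $\Phi_g$ of convex functions of one variable such that
$$\Phi_g(v)\le J_I(v)\le\Phi_g(v)+\tfrac12\|v-g\|_S^2\qquad\forall v. \tag{2}$$
Hence any preconditioner of $S$ with condition number $\kappa$ gives the rate $\kappa/(1+\kappa)$ for the inequality (Theorems 2 and 3).

- For piecewise linear elements on shape-regular simplicial subdomains in dimension 2 or 3, with a coefficient constant on each subdomain, a substructuring method has the rate $1-c\,(1+\log(H/h))^{-2}$. The constant does not depend on the obstacles, the coefficient jumps or the number of subdomains (Theorem 4).

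- In both discrete symmetric methods, logarithmically many values of $t$ suffice (Theorem 5).

- Inequality (2), with an integral in place of the sum, and the rate $\kappa/(1+\kappa)$ also hold for symmetric obstacle problems in $H^1_0$ with $L^2$ data (Theorem 6).

Throughout, the constraints act on scalar point values. Gradient constraints are not covered. The nonsymmetric result is finite-dimensional and uses the exact $S$ and the whole family in $t$.

**Earlier work.** Geometric rates for obstacle problems are known for overlapping Schwarz methods [3], [18]. Their two-level bounds contain a power of $H/h$ in three dimensions. Without overlap, scalable methods are known when the inequalities are confined to the boundaries of the subdomains [7], [17]. For obstacles inside the subdomains, Attouch, Briceño-Arias and Combettes [1] prove strong convergence without a rate. Linear substructuring can be used inside an active set method, but the number of outer steps may then grow under refinement [16]. We know of no earlier global rate for a nonoverlapping method that is uniform in interior obstacles and matches the linear theory [4], [8], [19].

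Several ingredients have antecedents. Probing a linear Schur complement with a few vectors is classical [5]. The left inequality in (2) is a version of Edmonds' greedy minorant of a submodular function [9], [2]. The right inequality is what makes that minorant useful here. Chen, Peng and Wang [6] eliminate constrained leaves of a graph by passing convex functions of one variable to their neighbours, and they round these functions on a geometric grid. Theorem 5 uses a similar rounding.

Section 2 states the problem and Section 3 develops the two-level method. Section 4 treats many subdomains and Section 5 the continuous problem. The properties of the auxiliary operators are proved in the Appendix.

## 2 Variational problem

Let $N$ be a finite set of nodes, $A$ a matrix indexed by $N$ and $f\in\mathbb R^N$. For each node $x$ let $j_x:\mathbb R\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex, and put $j(v)=\sum_xj_x(v_x)$. We call such a sum *separable*. The problem is to find $\bar u$ such that

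$$\boxed{\mathbf{VI}}\qquad (A\bar u-f,v-\bar u)+j(v)-j(\bar u)\ge0\qquad\forall v\in\mathbb R^N.$$

Equivalently,

$$A\bar u+\xi=f,\qquad \xi_x\in\partial j_x(\bar u_x)\quad\forall x\in N. \tag{3}$$

This covers one or two obstacles, scalar friction and monotone reaction terms. Inequalities and products of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones.

**Definition 1** *A matrix $A$ belongs to the class $\mathcal M$ if it is nonsingular, its off-diagonal entries are nonpositive and $A\mathbf 1\ge0$.*

Monotone discretizations of Dirichlet problems for convection-diffusion operators belong to $\mathcal M$, and so do their implicit Euler space-time systems. In Section 3 we assume $A\in\mathcal M$. Then $\mathbf{VI}$ has a unique solution (Lemma 3 in the Appendix).

## 3 Solution by a decomposition method

### 3.1 Preliminary definitions

Split $N$ in any way into an interface $\Gamma$ and its complement $D$. The *subdomains* are the connected components of $D$ in the graph of $A$. We write $j=j_D+j_\Gamma$.

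**Definition 2** *The harmonic extension $\mathcal H$, the coupling through the subdomains $W$ and the Schur complement $S$ are*

$$\mathcal H=-A_{DD}^{-1}A_{D\Gamma},\qquad W=-A_{\Gamma D}\mathcal H,\qquad S=A_{\Gamma\Gamma}-W.$$

By Lemma 3 we have $S\in\mathcal M$, $S^{-1}\ge0$, $\mathcal H\ge0$, $\mathcal H\mathbf 1\le\mathbf 1$ and

$$W\ge0,\qquad W_{yz}\le-S_{yz}\ \ (y\ne z),\qquad (W\mathbf 1)_y\le A_{yy}. \tag{4}$$

For $e\in\mathbb R^\Gamma$ put $Q(e)_y=\sum_{z\ne y}(-S_{yz})(e_y-e_z)^2\ge0$. Expanding the squares gives

$$2\,e\,Se=S(e^2)+Q(e)+(S\mathbf 1)\,e^2. \tag{5}$$

If also $A^T\mathbf 1\ge0$, then $S^T\mathbf 1\ge0$. Summing (5) over $\Gamma$ then shows that $\|e\|_S^2:=(Se,e)$ satisfies

$$\|e\|_S^2\ge\tfrac12\sum_y\big(Q(e)_y+(S\mathbf 1)_ye_y^2\big). \tag{6}$$

The right-hand side vanishes only if $Se=0$, so $\|\cdot\|_S$ is a norm.

### 3.2 The coupled inequalities

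For $g\in\mathbb R^\Gamma$ let $\bar u(g)$ be the vector equal to $g$ on $\Gamma$ that solves

$$\boxed{\mathbf{VI}_D}\qquad (A\bar u(g)-f)_x+\partial j_x(\bar u(g)_x)\ni0\qquad\forall x\in D.$$

This problem splits into independent subdomain problems. It is uniquely solvable for every $g$, whether or not $j_\Gamma(g)$ is finite.

**Definition 3** *The interface operator and its nonlinear part are*

$$B(g)=(A\bar u(g)-f)_\Gamma,\qquad G(g)=B(g)-Sg.$$

By (3), $\bar g=\bar u_\Gamma$ satisfies $\bar u=\bar u(\bar g)$ and

$$\boxed{\mathbf{VI}_I}\qquad S\bar g+G(\bar g)+\partial j_\Gamma(\bar g)\ni0.$$

**Remark 1** *Proposition 2 in the Appendix shows that, for all $g$ and all $p=p^+-p^-$,*

$$-\mathcal Hp^-\le\big(\bar u(g+p)-\bar u(g)\big)_D\le\mathcal Hp^+, \tag{7}$$

$$-Wp^-\le G(g+p)-G(g)\le Wp^+. \tag{8}$$

### 3.3 Transfer of the constraints to the interface

**Definition 4** *The response at $y\in\Gamma$ around $g$ is the function*

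$$\lambda^g_y(t)=G(g+t\mathbf 1)_y,\qquad t\in\mathbb R.$$

By (8) and (4), $\lambda_y^g$ is nondecreasing and Lipschitz with constant $A_{yy}$. We shall replace the nonlocal term $G(v)_y$ by the local term $\lambda^g_y(v_y-g_y)$. Each interface node thus reacts as if all the others had moved by the same amount as itself.

**Remark 2** *One family of subdomain problems gives the responses at all interface nodes. For obstacle constraints it has a finite description. Since $\bar u(g+t\mathbf 1)$ is nondecreasing in $t$, a node leaves the lower obstacle at most once and reaches the upper one at most once. On a subdomain with $n$ nodes the solution is therefore piecewise affine in $t$, with at most $2n$ breakpoints.*

### 3.4 Iterative solution

#### 3.4.1 Description of the algorithm

**Algorithm 1**

[1] Choose $g^0\in\mathbb R^\Gamma$ and set $\nu=0$.

[2] Solve $\mathbf{VI}_D$ with the data $g^\nu+t\mathbf 1$, obtaining the responses $\lambda_y=\lambda_y^{g^\nu}$.

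[3] Let $g^{\nu+1}$ be the solution $v$ of

$$(Sv)_y+\lambda_y(v_y-g_y^\nu)+\partial j_y(v_y)\ni0\qquad\forall y\in\Gamma. \tag{9}$$

[4] Increase $\nu$ by one and return to [2].

Problem (9) has the form (3) on $\Gamma$, with the matrix $S\in\mathcal M$, so it has a unique solution. The algorithm has no parameter.

#### 3.4.2 Convergence of the algorithm

**Theorem 1** *Let $A\in\mathcal M$. Let $f$, the functions $j_x$ and the interface $\Gamma$ be arbitrary.*

1. *If $A^T\mathbf 1\ge0$, then*
$$\|g^{\nu+1}-\bar g\|_S^2\le\tfrac12\|g^\nu-\bar g\|_S^2.$$

2. *In all cases, if $g^0=u^0_\Gamma$ for some $u^0\in\mathbb R^N$, then*
$$\|\bar u(g^\nu)-\bar u\|_\infty\le2^{(1-\nu)/2}\,m,\qquad m=\big\|A^{-1}|A(u^0-\bar u)|\big\|_\infty.$$
*For a problem with one obstacle and $u^0=A^{-1}f$, we have $m=\|u^0-\bar u\|_\infty$.*

**Proof.** Put $e^\nu=g^\nu-\bar g$. We first prove the componentwise inequality

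$$e^{\nu+1}\,Se^{\nu+1}\le\tfrac14Q(e^\nu). \tag{10}$$

Fix $y\in\Gamma$. Let $t=g_y^{\nu+1}-g_y^\nu$ and $p=e^\nu+t\mathbf 1$. Then

$$p_y=e_y^{\nu+1},\qquad p_y-p_z=e_y^\nu-e_z^\nu,\qquad\lambda_y(t)=G(\bar g+p)_y.$$

Subtract row $y$ of $\mathbf{VI}_I$ from (9) and multiply by $p_y$. Since $\partial j_y$ is monotone,

$$e_y^{\nu+1}(Se^{\nu+1})_y\le-p_y\big(G(\bar g+p)-G(\bar g)\big)_y.$$

By (8), the right-hand side is at most $\sum W_{yz}|p_y||p_z|$, where the sum runs over the $z$ with $p_yp_z<0$. For these $z$ we have $z\ne y$ and $|p_y||p_z|\le\frac14(p_y-p_z)^2$. With (4), this gives (10).

1. Sum (10) over $\Gamma$ and apply (6) to $e^\nu$.

2. By (5) and (10),
$$S\big((e^{\nu+1})^2\big)+Q(e^{\nu+1})\le\tfrac12Q(e^\nu).$$
Multiply by $2^{\nu+1}$ and sum over $\nu<n$. The terms in $Q$ telescope, and (5) for $e^0$ gives
$$S\Big(\sum_{\nu=0}^n2^\nu(e^\nu)^2\Big)\le S\big((e^0)^2\big)+Q(e^0)\le2\,e^0Se^0. \tag{11}$$
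For every $v\in\mathbb R^N$ we have $Sv_\Gamma=T(Av)$, where $Tr=r_\Gamma-A_{\Gamma D}A_{DD}^{-1}r_D$ defines a nonnegative matrix. Take $r=A(u^0-\bar u)$ and $w=A^{-1}|r|$. Then $|e^0|\le m\mathbf 1$ and $|Se^0|\le T|r|=Sw_\Gamma$. Applying $S^{-1}\ge0$ to (11) yields
$$2^n(e^n)^2\le2m\,w_\Gamma\le2m^2\mathbf 1.$$
By (7), the error in $D$ is at most $\|e^n\|_\infty$. Finally, for one obstacle and $u^0=A^{-1}f$, the vector $r=\xi$ has constant sign, so $w=|u^0-\bar u|$. □

**Proposition 1** *The factor $\frac12$ in part 1 of Theorem 1 cannot be decreased.*

**Proof.** Take $N=\{1,\dots,n+2\}$, $D=\{n+1\}$, $f=0$ and $(Au)_x=u_x-u_{x+1}$, with $u_{n+3}=0$. Let $j_{n+1}$ be the indicator function of $[0,\infty)$, let $j_x=|\cdot|$ for $x<n$, and let $j_n=j_{n+2}=0$. Then $\bar u=0$, and the only nonzero component of $G$ is $G(g)_n=\min(g_{n+2},0)$.

Start from $g^0_x=x/n$ for $x\le n$ and $g^0_{n+2}=0$. The solution of (9) equals $\frac12$ at the node $n$ and $0$ elsewhere. Thus $\|g^0\|_S^2=\frac12(1+\frac1n)$ and $\|g^1\|_S^2=\frac14$. The ratio tends to $\frac12$. □

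### 3.5 Hierarchical optimization in the symmetric case

Now let $A\in\mathcal M$ be symmetric. Then $\bar u$ minimizes $J(v)=\frac12(Av,v)-(f,v)+j(v)$, and $\bar g$ minimizes

$$J_I(g)=\min\{J(v):v_\Gamma=g\}=J(\bar u(g)).$$

Writing $v_D=\mathcal Hg+w$, we get $J_I=\frac12\|\cdot\|_S^2+\mathcal G+j_\Gamma$, where

$$\mathcal G(g)=\min_w\Big\{\tfrac12(A_{DD}w,w)+j_D(\mathcal Hg+w)-(f_D,\mathcal Hg+w)\Big\}-(f_\Gamma,g).$$

The function $\mathcal G$ is finite and convex. Freezing $v_D=\bar u(g)_D$ gives a quadratic majorant of $\frac12\|\cdot\|_S^2+\mathcal G$ that touches it at $g$ with gradient $B(g)$. Hence $\mathcal G$ is differentiable and $\nabla\mathcal G=G$.

**Definition 5** *The separable minorant of $J_I$ at $g$ is*

$$\Phi_g(v)=\tfrac12\|g\|_S^2+\mathcal G(g)+(Sg,v-g)+\sum_{y\in\Gamma}\Big(j_y(v_y)+\int_0^{v_y-g_y}\lambda_y^g(t)\,dt\Big).$$

**Theorem 2** *If $A\in\mathcal M$ is symmetric, then (2) holds for all $g,v\in\mathbb R^\Gamma$.*

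**Proof.** Put $\delta=v-g$. It suffices to prove

$$0\le\sum_y\int_0^{\delta_y}\lambda_y^g(t)\,dt-\big(\mathcal G(g+\delta)-\mathcal G(g)\big)\le\tfrac12\|\delta\|_S^2. \tag{12}$$

For $t\ge0$ let $\delta^t$ be the truncation of $\delta$ to $[-t,t]$. Except for finitely many $t$, the derivative of $\delta^t_y$ is $1$ if $\delta_y>t$, is $-1$ if $\delta_y<-t$, and is $0$ otherwise.

Suppose $\delta_y>t$. The vector $p=t\mathbf 1-\delta^t$ is nonnegative and $p_y=0$. By (8), (4) and $S\mathbf 1\ge0$,

$$0\le\lambda_y^g(t)-G(g+\delta^t)_y\le(Wp)_y\le-(Sp)_y\le(S\delta^t)_y.$$

If $\delta_y<-t$, the same argument with $p=\delta^t+t\mathbf 1$ gives

$$0\le G(g+\delta^t)_y-\lambda_y^g(-t)\le-(S\delta^t)_y.$$

Adding these inequalities, we obtain

$$0\le\sum_{\delta_y>t}\lambda_y^g(t)-\sum_{\delta_y<-t}\lambda_y^g(-t)-\frac d{dt}\mathcal G(g+\delta^t)\le\frac d{dt}\,\tfrac12\|\delta^t\|_S^2.$$

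Integration over $t>0$ gives (12). □

Theorem 2 takes over the role that the Lipschitz continuity of $B$ has in (1). Let $P$ be any symmetric matrix with $S\preceq P\preceq\kappa S$ as quadratic forms.

**Algorithm 2**

Proceed as in Algorithm 1, replacing step [3] by

$$g^{\nu+1}=\arg\min_v\Big\{\Phi_{g^\nu}(v)+\tfrac12\|v-g^\nu\|_P^2\Big\}. \tag{13}$$

For $P=S$ this is Algorithm 1. If $j_D=0$ and $j_\Gamma$ is an indicator function, the responses are constant and (13) is the step (1) in the metric $P$.

The next lemma is a standard argument for proximal methods; see [15].

**Lemma 1** *Let $F-\frac12\|\cdot\|^2$ be convex for a Hilbert norm, and let $\bar z$ minimize $F$. Let $F(z)<\infty$ and $\Theta\ge1$. Then $z'=z+(\bar z-z)/\Theta$ satisfies*

$$F(z')+\tfrac{\Theta-1}2\|z'-z\|^2\le F(z)-\tfrac1\Theta\big(F(z)-F(\bar z)\big).$$

**Proof.** With $\theta=1/\Theta$, strong convexity gives

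$$F(z')\le(1-\theta)F(z)+\theta F(\bar z)-\tfrac12\theta(1-\theta)\|\bar z-z\|^2,$$

and $\theta(1-\theta)\|\bar z-z\|^2=(\Theta-1)\|z'-z\|^2$. □

**Theorem 3** *Let $A\in\mathcal M$ be symmetric, $S\preceq P\preceq\kappa S$ and $j_\Gamma(g^0)<\infty$. Then Algorithm 2 satisfies*

$$J_I(g^{\nu+1})-J_I(\bar g)\le\frac\kappa{1+\kappa}\big(J_I(g^\nu)-J_I(\bar g)\big). \tag{14}$$

**Proof.** By (2) and (13), for every $v$,

$$J_I(g^{\nu+1})\le\Phi_{g^\nu}(g^{\nu+1})+\tfrac12\|g^{\nu+1}-g^\nu\|_P^2\le J_I(v)+\tfrac\kappa2\|v-g^\nu\|_S^2.$$

Apply Lemma 1 to $J_I$ and $\|\cdot\|_S$, with $\Theta=1+\kappa$. □

Since $\frac12\|\bar u(g)-\bar u\|_A^2\le J_I(g)-J_I(\bar g)$, the subdomain solutions converge geometrically in energy.

**Remark 3** *For two subdomains, write $S=S_1+S_2$ with $0\preceq S_2\preceq\omega S_1$. We may take $P=(1+\omega)S_1$ and $\kappa=1+\omega$. Then (13) is a problem on the first subdomain alone, linear in its interior, with a pointwise nonlinear boundary condition. This is a Dirichlet–Neumann method whose rate depends only on the constant $\omega$ of the linear problem.*

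## 4 Decomposition into many subdomains

With many subdomains the interface problem must itself be decomposed. We apply Theorem 2 a second time. The errors of the two applications add up instead of multiplying.

### 4.1 The finite element problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a Lipschitz polyhedron with a conforming, shape-regular triangulation into simplices $\Omega_i$ of diameter $H_i$. Refine it to a conforming, shape-regular triangulation that is quasi-uniform of size $h_i$ in each $\Omega_i$. Put $H/h=\max_iH_i/h_i$.

Let $A$ be the stiffness matrix of $\sum_ia_i$, where $a_i(v)=\sigma_i\int_{\Omega_i}|\nabla v|^2$, for continuous piecewise linear functions vanishing on $\partial\Omega$. The constants $\sigma_i>0$ are arbitrary. The functional $J$ is defined as in Section 3.5, and $\Gamma$ consists of the nodes of $\bigcup_i\partial\Omega_i\setminus\partial\Omega$.

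We impose no angle condition, so $A$ need not belong to $\mathcal M$. We therefore introduce

$$\tilde a_i(v)=C_0\,\sigma_i\sum_{T\subset\Omega_i}h_T^{d-2}\sum_{xy\text{ edge of }T}(v_x-v_y)^2.$$

By scaling on each element $T$, we have $a_i\le\tilde a_i\le\kappa_0a_i$, with $C_0$ and $\kappa_0$ depending only on shape regularity. The matrix $\tilde A$ of $\sum_i\tilde a_i$ is symmetric and belongs to $\mathcal M$. In the finite element setting, $S$ denotes its Schur complement.

For nodal values $\eta$ on $\partial\Omega_i$, let $s_i(\eta)$ be the minimum of $\tilde a_i$ over all extensions of $\eta$. As the Schur complement of a graph Laplacian, it has the form

$$s_i(\eta)=\tfrac12\sum_{y,z}w^i_{yz}(\eta_y-\eta_z)^2,\qquad w^i_{yz}=w^i_{zy}\ge0.$$

Extending $\eta\in\mathbb R^\Gamma$ by zero on $\partial\Omega$, we have $\|\eta\|_S^2=\sum_is_i(\eta)$.

The boundary of $\Omega_i$ is the disjoint union of $n_d=2^{d+1}-2$ *pieces* $E$: its vertices, its open edges and, if $d=3$, its open faces. Let $\theta_E$ be the indicator of the nodes in $E$. We use one result of the linear theory ([4] for $d=2$; [8] and [19, Section 4.6] for $d=3$). For every finite element function $v$ on $\Omega_i$ and every piece $E$, some finite element function $w$ with nodal values $\theta_Ev$ on $\partial\Omega_i$ satisfies

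$$|w|^2_{H^1(\Omega_i)}\le C\big(1+\log\tfrac Hh\big)^2\Big(|v|_{H^1(\Omega_i)}^2+H_i^{-2}\|v\|^2_{L^2(\Omega_i)}\Big). \tag{15}$$

Here and below, $C$ depends only on the shape regularity and local quasi-uniformity constants.

**Definition 6** *With one coarse unknown $c_i$ for each $\Omega_i$, put*

$$\Pi(\eta,c)=n_d\sum_i\sum_{E\subset\partial\Omega_i}s_i\big(\theta_E(\eta-c_i)\big),\qquad\|c\|_0^2=\min_\eta\Pi(\eta,c).$$

**Lemma 2** *The matrix of $\Pi$ belongs to $\mathcal M$ and does not couple nodes of different pieces. Moreover $\|\eta\|_S^2\le\Pi(\eta,c)$ for all $\eta$ and $c$. For each $\eta$ there is $c$ with*

$$\|c\|_\infty\le\|\eta\|_\infty,\qquad\Pi(\eta,c)\le\kappa_1\|\eta\|_S^2,\qquad\kappa_1=C\big(1+\log\tfrac Hh\big)^2.$$

**Proof.** We have

$$s_i\big(\theta_E(\eta-c_i)\big)=\tfrac12\sum_{y,z\in E}w^i_{yz}(\eta_y-\eta_z)^2+\sum_{y\in E,\ z\notin E}w^i_{yz}(\eta_y-c_i)^2.$$

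This gives the sign conditions of Definition 1 and the absence of coupling.

Since $s_i(\eta)=s_i\big(\sum_E\theta_E(\eta-c_i)\big)$, the Cauchy–Schwarz inequality gives $\|\eta\|_S^2\le\Pi(\eta,c)$. If $\Pi(\eta,c)=0$, then $\eta=0$. Also $c=0$, because $s_i(\theta_E)>0$ for a vertex $E$. So the matrix is nonsingular.

Finally, let $v$ be the extension of $\eta$ that minimizes $\tilde a_i$, and let $c_i$ be its mean over $\Omega_i$. The maximum principle gives $|c_i|\le\|\eta\|_\infty$. Apply (15) to $v-c_i$ and use Poincaré's inequality. This gives

$$s_i\big(\theta_E(\eta-c_i)\big)\le C\big(1+\log\tfrac Hh\big)^2a_i(v),$$

and $a_i(v)\le\tilde a_i(v)=s_i(\eta)$. □

### 4.2 Description and convergence of the algorithm

**Algorithm 3**

[1] Choose $u^0$ with $J(u^0)<\infty$ and set $\nu=0$.

[2] Put
$$\tilde J(\delta)=J(u^\nu+\delta)-J(u^\nu)+\tfrac12\big((\tilde A-A)\delta,\delta\big).$$
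This functional has the matrix $\tilde A$. Eliminate $D$, and compute the separable minorant $\Phi_1(\eta)$ at $0$ of the reduced functional $\tilde J_I$.

[3] Put $F(\eta,c)=\frac12\Pi(\eta,c)+\Phi_1(\eta)$. Eliminate $\eta$, with $c$ in the role of the interface variable, and compute the separable minorant $\Phi_2(c)$ at $0$.

[4] Let $c^+$ minimize $\Phi_2(c)+\frac12\|c\|_0^2$.

[5] Let $\eta^+$ minimize $F(\cdot,c^+)$. Let $\delta^+$ minimize $\tilde J$ subject to $\delta_\Gamma=\eta^+$.

[6] Set $u^{\nu+1}=u^\nu+\delta^+$, increase $\nu$ by one and return to [2].

Steps [2], [3] and [5] consist of independent problems on subdomains or on pieces. The only global problem is step [4], which has one unknown per subdomain. All these problems have the form (3).

**Theorem 4** *In the setting of Section 4.1, for every $f$ and all proper closed convex $j_x$, Algorithm 3 satisfies*

$$J(u^{\nu+1})-J(\bar u)\le\Big(1-\frac1\Theta\Big)\big(J(u^\nu)-J(\bar u)\big),\qquad\Theta=\kappa_0(1+2\kappa_1)\le C\big(1+\log\tfrac Hh\big)^2.$$

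*The constant $C$ does not depend on $f$, the $j_x$, the $\sigma_i$ or the number of subdomains.*

**Proof.** We use $A\preceq\tilde A$, Lemma 2 and, at both levels, the right inequality in (2):

$$\begin{aligned}J(u^{\nu+1})-J(u^\nu)&\le\tilde J_I(\eta^+)\le\Phi_1(\eta^+)+\tfrac12\|\eta^+\|_S^2\\&\le F(\eta^+,c^+)\le\Phi_2(c^+)+\tfrac12\|c^+\|_0^2.\end{aligned} \tag{16}$$

Let $\delta=(\bar u-u^\nu)/\Theta$ and $\eta=\delta_\Gamma$, and take $c$ from Lemma 2. By step [4] and the left inequality in (2), the last expression in (16) is at most

$$\Phi_2(c)+\tfrac12\|c\|_0^2\le F(\eta,c)+\tfrac12\Pi(\eta,c)=\Phi_1(\eta)+\Pi(\eta,c).$$

Now $\Phi_1(\eta)\le\tilde J(\delta)$ and $\Pi(\eta,c)\le\kappa_1\kappa_0\|\delta\|_A^2$. Therefore, by Lemma 1,

$$\Phi_1(\eta)+\Pi(\eta,c)\le J(u^\nu+\delta)-J(u^\nu)+\tfrac{\Theta-1}2\|\delta\|_A^2\le-\tfrac1\Theta\big(J(u^\nu)-J(\bar u)\big). \tag{17}$$

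□

### 4.3 A logarithmic number of local problems

**Definition 7** *Let $R>0$, $L\in\mathbb N$ and $\tau=2^{-L}R$. For $0<|t|\le R$, let $t^\sharp$ be the result of rounding $t$ away from zero to the set $\{\pm2^l\tau:0\le l\le L\}$. The sampled function $\Phi_g^\sharp$ is obtained from Definition 5 by replacing $\lambda^g_y(t)$ with $\lambda^g_y(t^\sharp)$. It equals $+\infty$ when $\|v-g\|_\infty>R$.*

Up to an irrelevant constant, $\Phi_g^\sharp$ is determined by $2L+2$ values of $t$. Proposition 3 in the Appendix shows that it is separable, closed and convex, and that $\Phi_g^\sharp\ge\Phi_g$ with equality at $g$. It also gives

$$\Phi_g^\sharp\Big(\frac{g+v}2\Big)\le\tfrac12\Phi_g(g)+\tfrac12\Phi_g(v)+\tfrac14\tau^2\operatorname{tr}A\qquad\text{if }\|v-g\|_\infty\le R. \tag{18}$$

For Algorithm 2 put $u^\nu=\bar u(g^\nu)$, $\Theta=1+\kappa$ and $\Lambda=\operatorname{tr}A$. For Algorithm 3 take $\Theta$ from Theorem 4, and let $\Lambda$ be the sum of the traces of $\tilde A$ and of the matrix of $\Pi$.

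**Theorem 5** *Assume the hypotheses of Theorem 3 or of Theorem 4. Let $\alpha>0$ be a lower bound for the eigenvalues of $A$, and let $\Delta_0>0$ be an upper bound for $J(u^0)-J(\bar u)$. Put $\Delta_\nu=(1-\frac1{8\Theta})^\nu\Delta_0$. At step $\nu$, replace each separable minorant by its sampled version, with*

$$R=\sqrt{2\Delta_\nu/\alpha},\qquad4^L\ge4\Theta\Lambda/\alpha.$$

*Then $J(u^\nu)-J(\bar u)\le\Delta_\nu$ for all $\nu$.*

**Proof.** Write $\Delta=J(u^\nu)-J(\bar u)$ and suppose $\Delta\le\Delta_\nu$. Strong convexity gives $\|u^\nu-\bar u\|_\infty\le R$. Also $\varepsilon:=\frac14\tau^2\Lambda\le\Delta_\nu/(8\Theta)$.

For Algorithm 2 take $v=g^\nu+(\bar g-g^\nu)/\Theta$, and compare $g^{\nu+1}$ with $(g^\nu+v)/2$ in (13). By (2), (18) and Lemma 1,

$$J_I(g^{\nu+1})\le\tfrac12J_I(g^\nu)+\tfrac12J_I(v)+\tfrac\kappa8\|v-g^\nu\|_S^2+\varepsilon\le J_I(g^\nu)-\frac\Delta{2\Theta}+\varepsilon.$$

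For Algorithm 3, $F$ and $\Phi_2$ are now built from $\Phi_1^\sharp$. Sampling only increases the functions, so (16) holds with $\Phi_2^\sharp$ in its last term. Moreover

$$\Phi_2(0)\le F(0,0)=\Phi_1(0)\le\tilde J(0)=0.$$

Take $\eta$ and $c$ as in (17), write $\Pi=\Pi(\eta,c)$, and compare $c^+$ with $c/4$. Let $\varepsilon_1$ and $\varepsilon_2$ be the errors in (18) at the two levels, so that $\varepsilon_1+\varepsilon_2=\varepsilon$. Then

$$\begin{aligned}J(u^{\nu+1})-J(u^\nu)&\le\Phi_2^\sharp(c/4)+\tfrac1{32}\Pi\le\tfrac12\Phi_2(c/2)+\tfrac1{32}\Pi+\varepsilon_2\\&\le\tfrac12\Phi_1^\sharp(\eta/2)+\tfrac3{32}\Pi+\varepsilon_2\le\tfrac14\big(\Phi_1(\eta)+\Pi\big)+\varepsilon\le-\frac\Delta{4\Theta}+\varepsilon.\end{aligned}$$

In both cases the new gap is at most $(1-\frac1{4\Theta})\Delta_\nu+\varepsilon\le\Delta_{\nu+1}$. □

**Remark 4** *Each subdomain and each piece solves $2L+3$ inequalities per step, of which $2L+2$ are mutually independent. The number $L$ does not depend on the constraints or on the required accuracy. On a quasi-uniform mesh of a fixed domain, $\Lambda=O(\sigma_{\max}h^{-2})$ and one may take $\alpha$ of order $\sigma_{\min}h^d$. Hence $L=O\big(1+\log(1/h)+\log(\sigma_{\max}/\sigma_{\min})\big)$.*

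## 5 The continuous problem

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $V=H^1_0(\Omega)$. Let $a(u,v)=\int\sigma\nabla u\cdot\nabla v$, where $\sigma$ is measurable, symmetric, bounded and uniformly elliptic. We minimize

$$J(v)=\tfrac12a(v,v)+\int_\Omega j(x,v(x))\,dx. \tag{19}$$

Here $j$ is measurable in $x$, $j(\cdot,0)\in L^1(\Omega)$, and $j(x,\cdot)$ is convex and $\ell(x)$-Lipschitz for some $\ell\in L^2(\Omega)$.

**Remark 5** *Obstacle problems with $L^2$ data have this form. Let $\mathcal L=-\operatorname{div}(\sigma\nabla\cdot)$. Let $\psi_1\le\psi_2$ belong to $H^1(\Omega)$, with $\psi_1^+,\psi_2^-\in V$ and $f,\mathcal L\psi_1,\mathcal L\psi_2\in L^2(\Omega)$. Take*

$$j(x,r)=-fr+\big(|\mathcal L\psi_1-f|+|\mathcal L\psi_2-f|\big)\big((\psi_1-r)^++(r-\psi_2)^+\big).$$

*Testing the optimality condition with $(\psi_1-\bar u)^+$ and $(\bar u-\psi_2)^+$ shows that both vanish. So the minimizer $\bar u$ of (19) solves the obstacle problem exactly. A single obstacle is treated in the same way.*

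Let $\Gamma\subset\Omega$ be any relatively closed set of Lebesgue measure zero, and let $V_0=H^1_0(\Omega\setminus\Gamma)$. Let $X_I$ be the $a$-orthogonal complement of $V_0$, and let $\mathcal H$ be the $a$-orthogonal projection onto $X_I$. For $u,v\in V$ put

$$s(u,v)=a(\mathcal Hu,\mathcal Hv),\qquad\|v\|_S^2=s(v,v),\qquad J_I(v)=\min_{w\in V_0}J(v+w).$$

The minimizer $\bar u(v)$ has a multiplier $\xi(v)\in\partial j(\cdot,\bar u(v))$, with

$$a(\bar u(v),w)+\int\xi(v)\,w\,dx=0\qquad\forall w\in V_0.$$

The multiplier is unique because $V_0$ is dense in $L^2(\Omega)$, and $|\xi(v)|\le\ell$.

By the maximum principle, $\mathcal H$ preserves positivity. So $q\mapsto\int\ell\,\mathcal Hq\,dx$ is a positive continuous functional on $V$. Such a functional is the integral of the quasi-continuous representative of $q$ against a Radon measure $\mu$ [11, Section 2.2]. This measure is carried by $\Gamma$. Since $|\int\xi(v)\mathcal Hq\,dx|\le\int|q|\,d\mu$, there is a unique $\gamma(v)\in L^\infty(\mu)$, with $|\gamma(v)|\le1$, such that

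$$\int\xi(v)\,\mathcal Hq\,dx=\int\gamma(v)\,q\,d\mu\qquad\forall q\in V.$$

Constants do not belong to $V$. We shift instead by the solution $\varphi\in V$ of $\mathcal L\varphi=1$, which is continuous and strictly positive in $\Omega$. For rational $t$ put $\lambda(y,t)=\gamma(g+t\varphi)(y)$. By Lemma 4 in the Appendix, this is nondecreasing in $t$ for $\mu$-almost every $y$. We extend it monotonically to real $t$ and define

$$\Phi_g(v)=J_I(g)+s(g,v-g)+\int_\Gamma\varphi(y)\int_0^{(v-g)(y)/\varphi(y)}\lambda(y,t)\,dt\,d\mu(y).$$

**Theorem 6** *Under the assumptions of this section, (2) holds for all $g,v\in X_I$. Let $\|\cdot\|_P$ be a Hilbert norm on $X_I$ with $\|\cdot\|_S^2\le\|\cdot\|_P^2\le\kappa\|\cdot\|_S^2$. Then the iteration (13) is well defined in $X_I$ and satisfies (14). In particular, for $P=S$ the energy gap is at least halved at each step.*

**Proof.** Inequality (2) is Proposition 4 in the Appendix. The functional $\Phi_g$ is convex and continuous on $X_I$, so (13) has a unique solution. By (20) below, $J_I-\frac12\|\cdot\|_S^2$ is convex. The proof of Theorem 3 now applies without change. □

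## Appendix

### Properties of the matrices

**Lemma 3** *Let $A\in\mathcal M$. Then $A$, its principal submatrices and its Schur complements belong to $\mathcal M$ and have nonnegative inverses. We have $\mathcal H\ge0$, $\mathcal H\mathbf 1\le\mathbf 1$ and (4). If $A^T\mathbf 1\ge0$, then $S^T\mathbf 1\ge0$. Problem $\mathbf{VI}$ has a unique solution.*

**Proof.** Write $A=\beta I-Z$ with $Z\ge0$. The row sums of $Z$ are at most $\beta$, so its spectral radius is at most $\beta$. This radius is an eigenvalue of $Z$ and $A$ is nonsingular, so it is less than $\beta$. The same bound then holds for the principal submatrices of $Z$. The Neumann series shows that every principal submatrix of $A$ has a nonnegative inverse, and it inherits the sign conditions.

It follows that $\mathcal H\ge0$, $W\ge0$ and $\mathbf 1-\mathcal H\mathbf 1=A_{DD}^{-1}(A\mathbf 1)_D\ge0$. For $y\ne z$ we have $-S_{yz}=W_{yz}-A_{yz}\ge W_{yz}$. Also $(W\mathbf 1)_y\le-\sum_{x\in D}A_{yx}\le A_{yy}$. The matrix $S$ is nonsingular and

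$$S\mathbf 1=(A\mathbf 1)_\Gamma-A_{\Gamma D}A_{DD}^{-1}(A\mathbf 1)_D\ge0,$$

so $S\in\mathcal M$. The statement on $S^T$ follows by transposition.

Finally, $\pi=A^{-T}\mathbf 1$ is strictly positive. The matrix $\operatorname{diag}(\pi)A$ has nonnegative row sums and column sums equal to $1$. Its symmetric part is thus strictly diagonally dominant and positive definite. Multiplying row $x$ of (3) by $\pi_x$ gives an equivalent coercive variational inequality, which has a unique solution [10]. □

### Properties of the operator $G$

**Proposition 2** *For $A\in\mathcal M$, inequalities (7) and (8) hold.*

**Proof.** Let $d=\bar u(g+p)-\bar u(g)$. Let $k$ be the vector equal to $p^+$ on $\Gamma$ and to $\mathcal Hp^+$ on $D$. Then $k\ge0$ and $(Ak)_D=0$. Put $w=d-k$ and $U=\{x:w_x>0\}$, which is contained in $D$.

On $U$ we have $d>0$, so the monotonicity of $\partial j_x$ gives $(Aw)_U=(Ad)_U\le0$. Since $w\le0$ outside $U$, it follows that $A_{UU}w_U\le0$, and hence $w_U\le0$. So $U$ is empty. This is the upper bound in (7). Exchanging $g$ and $g+p$ gives the lower bound.

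By Definition 3,

$$G(g+p)-G(g)=-A_{\Gamma D}(\mathcal Hp-d_D).$$

By (7), $\mathcal Hp-d_D$ lies between $-\mathcal Hp^-$ and $\mathcal Hp^+$. Multiplying by $-A_{\Gamma D}\ge0$ gives (8). □

### Properties of the sampled function

**Proposition 3** *Let $A\in\mathcal M$ be symmetric. Then $\Phi_g^\sharp$ is separable, closed and convex. It satisfies $\Phi_g^\sharp\ge\Phi_g$, with equality at $g$, and (18) holds.*

**Proof.** Fix $y$ and write $\lambda=\lambda_y^g$. The function $t\mapsto\lambda(t^\sharp)$ is nondecreasing, and $t\,(\lambda(t^\sharp)-\lambda(t))\ge0$. This gives all the assertions except (18).

Let $0\le r\le R$. Since $(t/2)^\sharp\le\max(t,\tau)$ for $0<t\le R$, and $\lambda$ is $A_{yy}$-Lipschitz,

$$\int_0^{r/2}\lambda(t^\sharp)\,dt\le\tfrac12\int_0^r\lambda(\max(t,\tau))\,dt\le\tfrac12\int_0^r\lambda(t)\,dt+\tfrac14A_{yy}\tau^2.$$

The case $r<0$ is symmetric. Take $r=v_y-g_y$, sum over $y$, and use the convexity of the remaining terms of $\Phi_g$. □

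### Properties of the function $J_I$ in the continuous problem

We use the notation of Section 5 and two standard facts. First, $V_0$ is an order ideal: if $v\in V$ and $|v|\le|w|$ for some $w\in V_0$, then $v\in V_0$. Second, the minimum of two supersolutions of $\mathcal L$ in $\Omega\setminus\Gamma$ is a supersolution [13, Chapter II].

#### Convexity

Put

$$\mathcal G(v)=J_I(v)-\tfrac12\|v\|_S^2=\min_{w\in V_0}\Big\{\tfrac12a(w,w)+\int j(x,\mathcal Hv+w)\,dx\Big\}.$$

The subgradient inequality at the minimizer and the equation for $\xi(v)$ give

$$\mathcal G(v')-\mathcal G(v)\ge\int\gamma(v)(v'-v)\,d\mu. \tag{20}$$

So $\mathcal G$ is convex, and it is $1$-Lipschitz for the norm of $L^1(\mu)$.

#### Comparison

**Lemma 4** *Let $v,p,q\in V$ with $p,q\ge0$, and put $Y=\int(\gamma(v+p)-\gamma(v))\,q\,d\mu$. Then $Y\ge0$. If moreover $\min(p,q)=0$, then $Y\le-s(p,q)$.*

**Proof.** Let $d=\bar u(v+p)-\bar u(v)$, $\zeta=\xi(v+p)-\xi(v)$ and $z=\mathcal Hp-d$. Then $z\in V_0$, $\zeta d\ge0$ and

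$$a(z,w)=-a(d,w)=\int\zeta w\,dx\qquad\forall w\in V_0.$$

Since $\mathcal Hp\ge0$, we have $d^-\le|z|$, so $d^-\in V_0$. Testing with $d^-$ gives $d\ge0$. Where $z<0$ we have $d>0$ and $\zeta\ge0$, so testing with $z^-$ gives $z\ge0$.

Let $\varphi_0\in V_0$ solve $\mathcal L\varphi_0=1$ in $\Omega\setminus\Gamma$, and put $q_n=\min(\mathcal Hq,n\varphi_0)$. These functions belong to $V_0$, are supersolutions, and increase almost everywhere to $\mathcal Hq$. Therefore

$$Y=\int\zeta\,\mathcal Hq\,dx=\lim_na(z,q_n)\ge0.$$

Now let $\min(p,q)=0$. The function $r=\mathcal Hq-q_n$ is a nonnegative subsolution in $\Omega\setminus\Gamma$. By orthogonality,

$$a(d,r)=s(p,q)+a(z,q_n).$$

It therefore suffices to show that $a(d,r)\le0$.

For $k>0$, the function $\min(d,kr)$ differs from $\min(p,kq)=0$ by at most $|d-p|+k|r-q|$, which belongs to $V_0$. Hence $\min(d,kr)$ is a nonnegative element of $V_0$, and $a(r,\min(d,kr))\le0$. With $b=(d-kr)^+$ we obtain

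$$a(r,d)\le a(r,b)=\frac{a(d,b)-a(b,b)}k\le\frac{a(d,d)}{4k}.$$

Let $k\to\infty$. □

#### The two-sided estimate

**Proposition 4** *In the setting of Section 5, inequality (2) holds.*

**Proof.** Put $\delta=v-g$, and let $\Psi$ be the double integral in the definition of $\Phi_g(v)$. We must show that

$$\Psi-\tfrac12\|\delta\|_S^2\le\mathcal G(g+\delta)-\mathcal G(g)\le\Psi. \tag{21}$$

Fix a rational $\epsilon>0$ and put $t_k=k\epsilon$. Let $\delta_k$ be the truncation of $\delta$ to $[-t_k\varphi,t_k\varphi]$, and put $q_k=\delta_{k+1}-\delta_k$.

Let $q\in V$ be nonnegative and vanish outside $\{\delta\ge t_k\varphi\}$. We have $s(\varphi,q)=\int\mathcal Hq\,dx\ge0$. Lemma 4 with $p=t_k\varphi-\delta_k$ then gives

$$0\le\int\big(\lambda(\cdot,t_k)-\gamma(g+\delta_k)\big)\,q\,d\mu\le s(\delta_k,q). \tag{22}$$

Likewise, if $q\ge0$ vanishes outside $\{\delta\le-t_k\varphi\}$,

$$0\le\int\big(\gamma(g+\delta_k)-\lambda(\cdot,-t_k)\big)\,q\,d\mu\le-s(\delta_k,q). \tag{23}$$

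Taking $q=(\delta-\delta_k)^\pm$ shows that $s(\delta_k,\delta-\delta_k)\ge0$. Hence $\|\delta_k\|_S\le\|\delta\|_S$.

For $l\in\{k,k+1\}$ put

$$I_k^l=\int\big(\lambda(\cdot,t_l)\,q_k^+-\lambda(\cdot,-t_l)\,q_k^-\big)\,d\mu.$$

Use (20) at $g+\delta_k$ together with (22) and (23). Then use (20) at $g+\delta_{k+1}$ together with the monotonicity of $\gamma$. These give, respectively, the two inequalities in

$$I_k^k-s(\delta_k,q_k)\le\mathcal G(g+\delta_{k+1})-\mathcal G(g+\delta_k)\le I_k^{k+1}.$$

Moreover

$$\sum_{k<n}s(\delta_k,q_k)\le\tfrac12\|\delta_n\|_S^2\le\tfrac12\|\delta\|_S^2,$$

and $\delta_n\to\delta$ in $L^1(\mu)$. Summing over $k$ yields

$$\sum_kI_k^k-\tfrac12\|\delta\|_S^2\le\mathcal G(g+\delta)-\mathcal G(g)\le\sum_kI_k^{k+1}.$$

The two series are lower and upper Riemann sums for $\Psi$. Since $\lambda$ is monotone in $t$ and $|\lambda|\le1$, they differ by at most $2\epsilon\int\varphi\,d\mu$. Letting $\epsilon\to0$ proves (21). □
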